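\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\step}[2]{\medskip\noindent\textbf{(#1) $\Rightarrow$ (#2)}}

\title{Approximate Privacy-Compatibility For General Utility Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

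\begin{document}
\maketitle

\begin{abstract}
We determine which separable utility metrics support approximate differential privacy: they are those that contain no small-set expanders with arbitrarily short edges. The same criterion decides whether private aggregation is possible, and whether a family of linear queries can be released under a given norm.
\end{abstract}

\section{Introduction}

Whether a statistic can be published privately depends on how its error is measured. Kleinberg and Ligett~\cite{KL10} made this precise for pure differential privacy~\cite{DMNS06}. A Lipschitz function on a bounded domain can be released to every accuracy, at some finite privacy parameter, exactly when its image has compact completion. They set aside approximate differential privacy~\cite{DKMMN06}, and for that notion compactness is the wrong answer. Over an infinite universe, histograms and distribution functions both have non-compact ranges, yet the former can be released~\cite{BNS13} and the latter cannot~\cite{BNSV15}. What takes the place of compactness? We show that it is the absence of \emph{expanders}: reversible random walks whose steps are arbitrarily short, and which nevertheless leave every set of some fixed diameter almost at once. No boundedness assumption is needed.

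The criterion separates two extremes. If the output space has no expanders, then a truncated exponential mechanism releases every Lipschitz function into it, and the additive privacy error is exponentially small. If it has expanders, then in the worst case one can do no better than to disclose the true answer with some probability. Bounded utility metrics therefore fall into exactly three classes, the first of which is the class found in~\cite{KL10}. For linear queries we show that the image alone decides the matter, as it does under pure privacy. This gives a characterization of private query release for real-valued queries under an arbitrary norm.

\section{Definitions}

Throughout, $(\X,\rho)$ and $(\Y,\sigma)$ are nonempty separable metric spaces, possibly unbounded, and $f:\X\to\Y$ is a $1$-Lipschitz surjection. The closed ball in $\Y$ is written $B(y,r)$, and $\tv{P-Q}=\sup_T|P(T)-Q(T)|$. All outputs lie in $\Y$. This is harmless: an output in a larger space can be replaced by the first point of a countable dense subset of $\Y$ within $2\gamma$ of it, if there is one, which turns error $\gamma$ into error $3\gamma$.

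\begin{definition}
A \emph{mechanism} $\M$ assigns a Borel probability measure $\M_x$ on $\Y$ to each $x\in\X$. It is \emph{$(\eps,\kappa)$-private} if
\begin{equation}\label{eq:priv}
\M_x(T)\le e^{\eps\rho(x,z)}\bigl(\M_z(T)+\kappa\bigr)
\end{equation}
for all $x,z\in\X$ and Borel $T\subseteq\Y$. It has \emph{$(\gamma,\delta)$-utility} if $\M_x(B(f(x),\gamma))\ge1-\delta$ for all $x$. Let $\eps_f^*(\gamma,\delta,\kappa)$ be the infimum of the $\eps>0$ for which some mechanism has both properties, with $\inf\emptyset=\infty$. When $f$ is the identity map of $\Y$ we write $\eps^*_\Y$.
\end{definition}

The case $\kappa=0$ is the setting of~\cite{KL10}. Composing with $f$ shows that $\eps_f^*\le\eps_\Y^*$, so $\eps_\Y^*$ is the worst case over all functions with utility metric $\sigma$. Multiplying \eqref{eq:priv} by $e^{-\eps\rho(x,z)}\ge1-\eps\rho(x,z)$ gives
\begin{equation}\label{eq:tv}
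\tv{\M_x-\M_z}\le\eps\rho(x,z)+\kappa .
\end{equation}

\begin{remark}\label{rem:dp}
An algorithm $\A$ on $n$-tuples is \emph{$(\eps,\kappa)$-DP} if $\A_x(T)\le e^\eps\A_z(T)+\kappa$ whenever $x$ and $z$ differ in one entry. This is the usual approximate differential privacy; we write $\kappa$ because $\delta$ denotes the failure probability. By group privacy, such an algorithm is $(\eps,\kappa/(e^\eps-1))$-private for the Hamming metric. Conversely, applying an $(\eps,\kappa)$-private mechanism on $\Y$ to a statistic of sensitivity $\Delta$ gives an $(\eps\Delta,e^{\eps\Delta}\kappa)$-DP algorithm. For $\Delta=1/n$, then, $\eps^*_\Y$ measures the number of records required.
\end{remark}

\begin{definition}
An algorithm $\A$ on $\Y^n$ is an \emph{$(r,\gamma,\delta)$-aggregator} if $\A_v(B(v_1,\gamma))\ge1-\delta$ whenever $\{v_1,\dots,v_n\}$ has diameter at most $r$.
\end{definition}

Our exponential mechanism selects a small set and reports one of its points. Fix an enumerated countable dense set $D\subseteq\Y$, and regard subsets of $D$ as points of $\{0,1\}^D$.

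\begin{definition}\label{def:base}
For $0<r\le\gamma$, a \emph{$(\gamma,r)$-base} is a Borel measure $\mu$ on the nonempty sets $A\subseteq D$ of diameter at most $\gamma$ such that, for every $y\in\Y$,
\[
\mu\{A:\sigma(y,A)=0\}\ge\tfrac12
\qquad\text{and}\qquad
\mu\{A:\sigma(y,A)<r\}\le1 .
\]
On input $y\in\Y$, the \emph{truncated exponential mechanism} with base $\mu$ and parameter $\beta>0$ samples $A$ with $\mu$-density proportional to $e^{-\beta\sigma(y,A)}\one[\sigma(y,A)<r]$, and outputs the first element of $A$.
\end{definition}

The next lemma adapts the analysis of McSherry and Talwar~\cite{MT07}. It is proved in the Appendix.

\begin{lemma}\label{lem:em}
This mechanism is $(2\beta,4e^{-\beta r})$-private and has $(2\gamma,0)$-utility.
\end{lemma}

\begin{remark}
The closest successor to~\cite{KL10} is the work of Boedihardjo, Strohmer and Vershynin~\cite{BSV24}. They estimate the optimal error through packing numbers and diameters of balls, when $\rho=\sigma$ on a connected space or when $\sigma$ is an ultrametric. Their results concern pure privacy.

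For approximate privacy, the earlier characterizations that we know concern particular tasks. A class of Boolean queries can be released under the maximum norm exactly when its Littlestone dimension is finite; see~\cite{ALMM19,BLM20,GGKM21} and the references there. Stable algorithms can be made private when independent samples are available~\cite{BGH23}, and Afzali et al.~\cite{AAB26} recently proved that a class of distributions learnable to every accuracy is privately learnable. Aggregation goes back to Nissim, Raskhodnikova and Smith~\cite{NRS07}, and sufficient conditions for it in abstract spaces appear in~\cite{AL22}.
\end{remark}

\begin{remark}
Several of our tools are borrowed. Random partitions of metric spaces were developed by Bartal~\cite{Bar96}; see~\cite{Nao21} for an account. Our criterion and our bases are small-scale relatives of operator norm localization, metric sparsification and uniform local amenability in coarse geometry~\cite{CTWY08,BNSWW13}. Stabilizing a partition by a majority vote is the idea behind randomized smoothing~\cite{LAG19}. Our aggregator is a variant of stability-based selection~\cite{BNS13}. Our main lower bound is a reduction from the interior point problem of Bun et al.~\cite{BNSV15}, which we analyze by the Ramsey method of Alon et al.~\cite{ALMM19}.
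\end{remark}

\section{A geometric criterion for approximate privacy-compatibility}

In our notation, Kleinberg and Ligett prove the following for bounded $\X$: the tradeoff $\eps_f^*(\gamma,\delta,0)$ is finite for all $\gamma,\delta>0$ if and only if $\Y$ has compact completion. Their obstruction is an infinite packing. Once $\kappa>0$, a packing forces only $\eps=\Omega(\log(1/\kappa))$, so impossibility must have another source.

\begin{definition}
The function $f$ is \emph{approximately privacy-compatible} if $\eps_f^*(\gamma,\delta,\kappa)<\infty$ for all $\gamma,\delta,\kappa>0$.
\end{definition}

\begin{definition}
A \emph{symmetric pair} is a random pair $(U,V)$ of points of $\X$ that takes finitely many values and has the same law as $(V,U)$. Its \emph{step} is the largest value of $\rho(U,V)$. It is a \emph{$(\gamma,\eta)$-expander} if
\[
\Pr[U\in A,\ V\in A]\le\eta\Pr[U\in A]
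\quad\text{for all $A\subseteq\X$ with $\diam f(A)\le\gamma$.}
\]
We call $f$ \emph{expander-free} if for every $\gamma>0$ there are $r>0$ and $\eta\in(0,1)$ such that no $(\gamma,\eta)$-expander has step at most $r$. We call $\Y$ expander-free if its identity map is.
\end{definition}

A symmetric pair is one step of a stationary reversible Markov chain on a finite set, which we call \emph{its chain}. Let $(U,V)$ be a $(\gamma,\eta)$-expander, and let $g\ge0$ satisfy $\diam f(\{g>0\})\le\gamma$. Applying the definition to the sets $\{g>t\}$ and integrating over $t>0$ gives
\begin{equation}\label{eq:level}
\E\min\{g(U),g(V)\}\le\eta\,\E g(U).
\end{equation}

\begin{example}
A countably infinite set with all distances $1$ is expander-free, since a step below $1$ forces $U=V$.

The unit ball of $\ell_2$ is not. Fix $\theta\in(0,1/2)$, take $U$ uniform on $\{\pm d^{-1/2}\}^d$, and obtain $V$ by flipping each sign independently with probability $\theta$. A set $A$ of diameter at most $1$ has $\Pr[U\in A]\le e^{-d/8}$ by Hoeffding's inequality. Hypercontractivity gives $\Pr[V\in A\mid U\in A]\le\Pr[U\in A]^{\theta/(1-\theta)}$; see~\cite[Chapter~9]{OD14}. Now reset $V=U$ whenever more than $2\theta d$ signs were flipped. The result is a $(1,o(1))$-expander as $d\to\infty$, with step at most $\sqrt{8\theta}$.
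\end{example}

We first treat a single function.

\begin{theorem}\label{thm:function}
The following are equivalent:
\begin{enumerate}
\item $f$ is approximately privacy-compatible;
\item for every $\gamma>0$ there are $\delta,\kappa\ge0$ with $\delta+\kappa<1$ and $\eps_f^*(\gamma,\delta,\kappa)<\infty$;
\item $f$ is expander-free.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2).

\step{2}{3}
Fix $\gamma$, and let $\M$ be $(\eps,\kappa)$-private with $(\gamma,\delta)$-utility, where $c=(1-\delta-\kappa)/2>0$. Put $r=\min\{\gamma,c/\eps\}$. Let $(U,V)$ be a $(4\gamma,\eta)$-expander with step at most $r$. It suffices to prove $\eta\ge c$.

Let $\lambda$ be the sum of the measures $\M_u$ over the values $u$ of $U$. Let $m_u=d\M_u/d\lambda$ and $p_u=m_u\one_{B(f(u),2\gamma)}$. If $\rho(u,v)\le r$, then $B(f(u),\gamma)\subseteq B(f(v),2\gamma)$, so \eqref{eq:tv} gives
\[
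\int\min\{p_u,p_v\}\,d\lambda
\ge\int_{B(f(u),\gamma)}\bigl(m_u-(m_u-m_v)_+\bigr)\,d\lambda
\ge1-\delta-\eps r-\kappa\ge c .
\]
For each $y$, the function $u\mapsto p_u(y)$ is supported on a set whose image has diameter at most $4\gamma$. Hence, by \eqref{eq:level},
\[
c\le\int\E\min\{p_U(y),p_V(y)\}\,d\lambda(y)\le\eta\int\E\,p_U(y)\,d\lambda(y)\le\eta .
\]

\step{3}{1}
Fix $\gamma>0$ and $\kappa\in(0,1)$. Lemma~\ref{lem:partition} in the Appendix gives $r\in(0,\gamma]$ and a random partition of an enumerated countable dense subset of $\X$. Its cells have images of diameter at most $\gamma/2$, and it separates any two points within distance $r$ with probability at most $\kappa$. Given $x$, take the first point of the dense set within $r/3$ of $x$, and output the image of the first element of its cell. The error is at most $\gamma$.

If $\rho(x,z)\le r/3$, then $\tv{\M_x-\M_z}\le\kappa$, which implies \eqref{eq:priv}. Otherwise \eqref{eq:priv} holds with $\eps=(3/r)\ln(1/\kappa)$, because its right side is at least $1$.
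\end{proof}

Theorem~\ref{thm:function} gives no rate in $\kappa$, and for a single function the rate can be poor (Example~\ref{ex:range}). Our main theorem says that for a utility metric, the weakest guarantees imply very strong ones. Its first four conditions correspond to the four conditions of~\cite{KL10}.

\begin{theorem}\label{thm:main}
For a separable metric space $\Y$, the following are equivalent:
\begin{enumerate}
\item Every $1$-Lipschitz function onto $\Y$ is approximately privacy-compatible.
\item For every $\gamma>0$ there are a constant $C$ and a single base $\mu$ such that, for every $\kappa\in(0,1]$, some truncated exponential mechanism with base $\mu$ is $(C\ln(4/\kappa),\kappa)$-private and has $(\gamma,0)$-utility.
\item For every $\gamma>0$ there is a $(\gamma,r)$-base for some $r$.
\item $\Y$ is expander-free.
\item For every $\gamma>0$ there is $r>0$ such that, for all $n$ and all $\eps\in(0,1]$, there is an $(\eps,6e^{-\eps n/4})$-DP $(r,\gamma,2e^{-\eps n/4})$-aggregator on $\Y^n$.
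\item For every $\gamma>0$ there is an $(\eps,\kappa)$-DP $(r,\gamma,\delta)$-aggregator on $\Y^n$, for some $n$, some $\eps,r>0$, and some $\delta,\kappa\ge0$ with $\delta+n\kappa<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\eps_f^*\le\eps_\Y^*$, condition (2) implies (1). Theorem~\ref{thm:function}, applied to the identity, shows that (1) implies (4). Taking $n$ large shows that (5) implies (6). Four implications remain.

\step{3}{2}
Apply Lemma~\ref{lem:em} to a $(\gamma/2,r)$-base with $\beta=r^{-1}\ln(4/\kappa)$.

\step{4}{3}
We use Lemma~\ref{lem:partition} at two scales. First take a random partition $P$ of $D$ with cells of diameter at most $\gamma$, which separates points within some distance $s>0$ with probability at most $1/8$. Then take a random partition $Q$ of $D$ with cells of diameter at most $s$, which separates points within some distance $2r>0$ with probability at most $1/8$. We may assume $r\le\gamma$. Write $P(u)$ and $Q(u)$ for the cells containing $u$.

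Let $\nu_u$ be the law of the first element of $Q(u)$. It is supported within distance $s$ of $u$, and $\tv{\nu_u-\nu_v}\le1/8$ when $\sigma(u,v)\le2r$. Define the \emph{core} of a cell $S$ of $P$ by
\[
S^\circ=\{u\in S:\nu_u(S)\ge3/4\}.
\]
For each $u\in D$ we have $\E[1-\nu_u(P(u))]\le1/8$. By Markov's inequality, $u$ lies in a core with probability at least $1/2$. If $u\in S^\circ$ and $v$ lies in the core of another cell, then $\nu_u(S)-\nu_v(S)\ge1/2$, and so $\sigma(u,v)>2r$.

Let $\mu(\mathcal E)$ be the expected number of nonempty cores belonging to $\mathcal E$, that is,
\[
\mu(\mathcal E)=\sum_{u\in D}\Pr\bigl[u\text{ is the first element of }P(u)^\circ,\text{ and }P(u)^\circ\in\mathcal E\bigr].
\]
Fix $y\in\Y$. At most one core is at distance less than $r$ from $y$, so $\mu\{\sigma(y,A)<r\}\le1$. For $0<t\le r$, some $u\in D$ has $\sigma(y,u)<t$, so $\mu\{\sigma(y,A)<t\}\ge1/2$. Letting $t\downarrow0$ shows that $\mu$ is a $(\gamma,r)$-base.

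\step{3}{5}
Let $\mu$ be a $(\gamma/3,r)$-base and let $\beta=\eps/2$. For $v\in\Y^n$ set
\[
N_v(A)=\#\{i:\sigma(v_i,A)<r\},\qquad w_v(A)=e^{\beta N_v(A)}-1 .
\]
Let $W_v$ be the measure $w_v\,d\mu$ together with an extra atom $\bot$ of mass $e^{\beta n/2}$. It is finite because $\mu\{N_v>0\}\le n$. The algorithm samples from the normalization of $W_v$. It outputs the first element of the sampled set, or a fixed point of $\Y$ if it draws $\bot$.

If $v$ and $v'$ differ only in entry $i$, then
\[
w_v(A)\le e^\beta w_{v'}(A)+(e^\beta-1)\one[\sigma(v_i,A)<r].
\]
Thus $W_v(T)\le e^\beta(W_{v'}(T)+1)$ for all $T$. By Lemma~\ref{lem:normalize} the algorithm is $(\eps,2e^{\eps}e^{-\eps n/4})$-DP, and $2e^\eps\le6$.

Now let $v$ have diameter at most $r/2$. Every $A$ with $\sigma(v_1,A)=0$ has $N_v(A)=n$. So the total mass of $W_v$ is at least $e^{\beta n}/2$, and $\bot$ has probability at most $2e^{-\eps n/4}$. Any other draw gives an output within $\gamma/3+r+r/2\le\gamma$ of $v_1$. This proves (5) with radius $r/2$.

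\step{6}{4}
Suppose that $\Y$ is not expander-free. Then for some $\gamma>0$ and every $\eta>0$ there are $(4\gamma,\eta)$-expanders of arbitrarily small step. Let $\A$ be an $(\eps,\kappa)$-DP $(r,\gamma,\delta)$-aggregator on $\Y^n$. We may assume $r\le\gamma$, and we must show $\delta+n\kappa\ge1$. The idea is to give $\A$ points from one trajectory of an expander, and to recover from its output a time between the earliest and latest times used.

Fix an integer $L\ge2$ and put $\eta=\frac12L^{-2n-1}$. Let $U_1,\dots,U_L$ be the chain of a $(4\gamma,\eta)$-expander with step at most $r/L$, and let $F$ be its finite state space. Every trajectory has diameter at most $r$. For $t\in[L]^n$ write $U[t]=(U_{t_1},\dots,U_{t_n})$. Put $\lambda=\sum_{v\in F^n}\A_v$ and $p_v=(d\A_v/d\lambda)\one_{B(v_1,\gamma)}$. We claim that
\begin{equation}\label{eq:disjoint}
\E\int\min\{p_{U[t]},p_{U[t']}\}\,d\lambda\le2\eta
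\qquad\text{whenever }\max t<\min t'.
\end{equation}
To see this, let $j=\max t$, and for $y\in\Y$ and $u\in F$ define
\[
g_y(u)=\E[\,p_{U[t]}(y)\mid U_j=u\,],\qquad
h_y(u)=\E[\,p_{U[t']}(y)\mid U_{j+1}=u\,].
\]
Both functions vanish outside $B(y,\gamma+r)$, which has diameter at most $4\gamma$. By the Markov property, $g_y(U_j)$ and $h_y(U_{j+1})$ are the conditional expectations of $p_{U[t]}(y)$ and $p_{U[t']}(y)$ given $(U_j,U_{j+1})$. Concavity of the minimum, followed by \eqref{eq:level} for the function $g_y+h_y$, gives
\[
\E\min\{p_{U[t]}(y),p_{U[t']}(y)\}
\le\E\min\{g_y(U_j),h_y(U_{j+1})\}
\le\eta\,\E\bigl[g_y(U_j)+h_y(U_j)\bigr].
\]
By stationarity the right side equals $\eta\,\E[p_{U[t]}(y)+p_{U[t']}(y)]$. Integrating over $y$ proves \eqref{eq:disjoint}.

Now put
\[
\theta(y)=\sum_{t,t':\ \max t<\min t'}\min\{p_{U[t]}(y),p_{U[t']}(y)\}.
\]
By \eqref{eq:disjoint}, $\E\int\theta\,d\lambda\le2\eta L^{2n}=1/L$. Fix a trajectory for which $\int\theta\,d\lambda\le1/L$. Call $t$ \emph{heavy at $y$} if $p_{U[t]}(y)>\theta(y)$. If $t$ and $t'$ are both heavy at $y$, the definition of $\theta$ forces $\min t'\le\max t$. Let $J(y)$ be the largest value of $\min t'$ among the tuples $t'$ heavy at $y$, or $1$ if there are none. Then $J$ is measurable, and
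\[
\min t\le J(y)\le\max t\qquad\text{for every $t$ heavy at $y$.}
\]

Consider the algorithm that, on input $t\in[L]^n$, draws $y\sim\A_{U[t]}$ and outputs $J(y)$. It is $(\eps,\kappa)$-DP, since the trajectory and $J$ do not depend on $t$. The probability that $t$ is heavy at $y$ is at least
\[
\int p_{U[t]}\,d\lambda-\int\theta\,d\lambda\ge1-\delta-1/L .
\]
Such an algorithm exists for every $L\ge2$, so Lemma~\ref{lem:interior} gives $\delta+n\kappa\ge1$.
\end{proof}

\begin{remark}
The thresholds $\delta+\kappa<1$ and $\delta+n\kappa<1$ are exact. In any space, one may output $f(x)$ with probability $1-\delta$ and a fixed point otherwise, which gives $\kappa=1-\delta$. Doing the same with a uniformly random entry of $v$ gives an aggregator with $\kappa=(1-\delta)/n$.
\end{remark}

We can now place the theorem of~\cite{KL10} within a complete classification. Asymptotic notation refers to $\kappa\to0$ with $\gamma$ and $\delta$ fixed.

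\begin{corollary}\label{cor:three}
If $\Y$ is bounded, then exactly one of the following holds.
\begin{enumerate}
\item $\Y$ has compact completion, and $\eps_\Y^*(\gamma,\delta,\kappa)=O(1)$ for all $\gamma,\delta>0$.
\item $\Y$ is expander-free with non-compact completion, and $\eps_\Y^*(\gamma,\delta,\kappa)=\Theta(\log(1/\kappa))$ for all sufficiently small $\gamma>0$ and all $\delta\in[0,1)$.
\item $\Y$ is not expander-free, and $\eps_\Y^*(\gamma,\delta,\kappa)=\infty$ for all sufficiently small $\gamma>0$ and all $\delta+\kappa<1$.
\end{enumerate}
Moreover, for any $f$ with bounded domain, $\Y$ has compact completion if and only if $\eps_f^*(\gamma,\delta,\kappa)=o(\log(1/\kappa))$ for all $\gamma,\delta>0$.
\end{corollary}

\begin{proof}
Let $\X$ be bounded. If $\Y$ has compact completion, then $\eps_f^*(\gamma,\delta,\kappa)\le\eps_f^*(\gamma,\delta,0)<\infty$ by~\cite{KL10}. Otherwise, for all small $\gamma$ there are infinitely many disjoint balls $B_i=B(f(x_i),\gamma)$, and we repeat the packing argument of~\cite{KL10}. Privacy and utility give $1-\delta\le e^{\eps\diam\X}(\M_{x_1}(B_i)+\kappa)$, while $\M_{x_1}(B_i)\to0$. Hence $\eps\diam\X\ge\ln((1-\delta)/\kappa)$. This proves the last assertion.

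Taking $f$ to be the identity gives the bound in (1) and the lower bound in (2). The upper bound in (2) comes from Theorem~\ref{thm:main}. Theorem~\ref{thm:function} gives (3), and also shows that spaces of type (1) are expander-free.
\end{proof}

\section{The criterion for linear queries}

The motivating examples in~\cite{KL10} are linear queries under the $L^\infty$ norm~\cite{BLR08} and the $L^2$ norm~\cite{HT10}. An algorithm for such queries sees the whole database, so it might conceivably succeed even when the image is a bad space. We show that this does not happen.

Let $\phi$ map a data universe $\U$ into the unit ball of a separable normed space, and let $\Y$ be the convex hull of $\phi(\U)$. The correct answer on $x\in\U^n$ is $\bar\phi(x)=\frac1n\sum_i\phi(x_i)$, and utility is measured by the distance to it.

\begin{theorem}\label{thm:linear}
The following are equivalent:
\begin{enumerate}
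\item For all $\eps,\gamma,\delta>0$, there is an $(\eps,\frac1{2n})$-DP algorithm on $\U^n$ with $(\gamma,\delta)$-utility for infinitely many $n$.
\item For every $\gamma>0$ there is $C$ such that, for all $\eps,\kappa\in(0,1]$ and all $n\ge C\eps^{-1}\ln(12/\kappa)$, there is an $(\eps,\kappa)$-DP algorithm on $\U^n$ with $(\gamma,0)$-utility.
\item $\Y$ is expander-free.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (1).

\step{3}{2}
The statistic $\bar\phi$ has sensitivity at most $2/n$. Apply Theorem~\ref{thm:main}(2) with $\kappa/3$ in place of $\kappa$, and then Remark~\ref{rem:dp}.

\step{1}{3}
We verify Theorem~\ref{thm:main}(6). Fix $\alpha>0$, and take an algorithm $\A$ from (1) with $\eps=\gamma=\delta=\alpha$ and $n\ge1/\alpha$. Its output laws on adjacent databases are within $2\alpha$ in total variation. For each $y\in\Y$, fix a finitely supported distribution $P_y$ on $\U$ under which $\phi$ has mean $y$. On input $v\in\Y^n$, draw $x_i\sim P_{v_i}$ independently and output $o\sim\A_x$. Coupling the draws for the unchanged entries shows that this algorithm is $(\alpha,\frac1{2n})$-DP.

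Let $\bar v=\frac1n\sum_iv_i$. We bound $\E\|o-\bar v\|$ by the standard argument that privacy implies generalization (see~\cite{BNS16}). By separability, there is a sequence of linear functionals of norm at most $1$ whose pointwise supremum is the norm. Let $\ell_o$ be the first of them with $\ell_o(o-\bar v)>\|o-\bar v\|-\alpha$. Then
\[
\E\|o-\bar v\|\le\alpha+\E\|o-\bar\phi(x)\|+\frac1n\sum_i\E\,\ell_o(\phi(x_i)-v_i).
\]
The middle term is at most $\gamma+2\delta=3\alpha$. For the $i$th summand, let $o'$ be the output of $\A$ after $x_i$ is replaced by an independent copy. Then $o'$ is independent of $x_i$, so $\E\,\ell_{o'}(\phi(x_i)-v_i)=0$. Given both databases, the laws of $o$ and $o'$ are within $2\alpha$, and the quantity being averaged lies in $[-2,2]$. Each summand is therefore at most $8\alpha$, and $\E\|o-\bar v\|\le12\alpha$.

By Markov's inequality, $\|o-\bar v\|\le48\alpha$ with probability at least $3/4$. We have thus built an $(\alpha,49\alpha,1/4)$-aggregator. Since $\frac14+n\cdot\frac1{2n}<1$ and $\alpha$ is arbitrary, condition (6) holds.
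\end{proof}

\begin{example}\label{ex:range}
One-dimensional range queries show that a function can be expander-free when its image is not. Let $\X$ be the finitely supported distributions on $\mathbb Q$ with the total variation metric. Let $f$ send each to its distribution function, under the supremum norm. Fix $\gamma\in(0,1/2)$ and $\delta\in(0,1)$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of some number $m=m(\gamma,\delta)$ of samples has $(\gamma,\delta)$-utility. This mechanism satisfies $\tv{\M_x-\M_z}\le m\rho(x,z)$, so it is $(m/\kappa,\kappa)$-private.

Conversely, an $(\eps,\kappa)$-private mechanism is $(1,e\kappa)$-DP on databases of $n=\lceil\eps\rceil$ integers. When its error is at most $\gamma$, the least integer at which the output reaches $1/2$ lies between the smallest and largest records. Lemma~\ref{lem:interior} then gives $\delta+en\kappa\ge1$.

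Hence $\eps_f^*(\gamma,\delta,\kappa)=\Theta(1/\kappa)$. It follows that $f$ is expander-free, by Theorem~\ref{thm:function}, and that its image is not, by Theorem~\ref{thm:main}. In particular, the logarithmic rate cannot be added to Theorem~\ref{thm:function}.
\end{example}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:normalize}
Let $W,W'$ be finite measures of total mass at least $m>0$, and let $a,\tau\ge0$. Suppose that $W(T)\le e^a(W'(T)+\tau)$ for all $T$, and likewise with $W$ and $W'$ exchanged. Then their normalizations $P,P'$ satisfy $P(T)\le e^{2a}(P'(T)+2\tau/m)$.
\end{lemma}

\begin{proof}
The total masses $Z,Z'$ satisfy $Z'\le e^a(Z+\tau)\le e^aZ(1+\tau/m)$. Hence
\[
P(T)\le e^a\Bigl(\frac{Z'}{Z}P'(T)+\frac\tau m\Bigr)\le e^{2a}\Bigl(P'(T)+\frac{2\tau}m\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:em}]
The output is within $r+\gamma\le2\gamma$ of the input. Put $w_y(A)=e^{-\beta\sigma(y,A)}\one[\sigma(y,A)<r]$, so that $\frac12\le\int w_y\,d\mu\le1$. With $d=\sigma(y,z)$, we have
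\[
w_y(A)\le e^{\beta d}\bigl(w_z(A)+e^{-\beta r}\one[\sigma(y,A)<r]\bigr).
\]
Indeed, $\sigma(y,A)\ge\sigma(z,A)-d$, so the first term suffices when $\sigma(z,A)<r$ and the second suffices otherwise. Integrate, and apply Lemma~\ref{lem:normalize} with $a=\beta d$, $\tau=e^{-\beta r}$ and $m=1/2$.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $f$ be expander-free, and let $D'\subseteq\X$ be countable. For all $\gamma,\theta>0$ there are $r>0$ and a random partition $P$ of $D'$ such that every cell $S$ has $\diam f(S)\le\gamma$, and $\Pr[P(u)\ne P(v)]\le\theta$ whenever $\rho(u,v)\le r$.
\end{lemma}

\begin{proof}
Choose $r_0\in(0,\gamma/3]$ and $\eta\in(0,1)$ so that no $(\gamma/3,\eta)$-expander has step at most $r_0$. Choose an integer $L\ge1$ with $\sqrt{1-\eta^{2/L}}\le\theta/2$, and put $r=r_0/L$. Call a set \emph{small} if its image has diameter at most $\gamma$.

\medskip\noindent\emph{One cell.}
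We claim that for each symmetric pair $(U,V)$ with step at most $r$, there is a nonempty small set $A$ of values of $U$ with
\begin{equation}\label{eq:cheeger}
\Pr[U\in A,\ V\notin A]\le\tfrac\theta2\Pr[U\in A].
\end{equation}
Let $(U_j)$ be the chain of the pair, with stationary law $\pi$ and transition operator $K$ on $L^2(\pi)$. The pair $(U_0,U_L)$ is symmetric and has step at most $r_0$. So there is a set $G$ of states with $\diam f(G)\le\gamma/3$ and $\langle\one_G,K^L\one_G\rangle>\eta\,\pi(G)$.

The set $H$ of states within $r_0$ of $G$ is small, and a trajectory of $L$ steps from $G$ stays in $H$. The same inequality therefore holds for the self-adjoint operator $K_H=\one_HK\one_H$, whose norm $\Lambda$ must lie in $[\eta^{1/L},1]$. By the Perron--Frobenius theorem there is $g\ge0$, supported in $H$, with $\E g(U)^2=1$ and $\E g(U)g(V)=\Lambda$. As in the proof of Cheeger's inequality, symmetry and Cauchy--Schwarz give
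\[
\E\bigl(g(U)^2-g(V)^2\bigr)_+
=\tfrac12\E\bigl[|g(U)-g(V)|\,(g(U)+g(V))\bigr]
\le\sqrt{1-\Lambda^2}\le\tfrac\theta2\,\E g(U)^2 .
\]
The two ends are the integrals over $t>0$ of the two sides of \eqref{eq:cheeger} for $A=\{g^2>t\}$. So some nonempty level set satisfies \eqref{eq:cheeger}.

\medskip\noindent\emph{Finite sets.}
Let $F\subseteq D'$ be finite, and let $w$ be a symmetric probability measure on the pairs in $F\times F$ at distance at most $r$. Start with $R_0=F$. While $w(R_i\times R_i)>0$, apply the claim to $w$ conditioned on $R_i\times R_i$, obtaining $A_i\subseteq R_i$, and put $R_{i+1}=R_i\setminus A_i$. Take as cells the sets $A_i$ and the remaining singletons. The separated pairs have total weight
\[
2\sum_iw(A_i\times R_{i+1})\le\theta\sum_iw(A_i\times R_i)\le\theta .
\]
Since $w$ was arbitrary, the minimax theorem gives a random partition of $F$ into small sets that separates each pair at distance at most $r$ with probability at most $\theta$.

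\medskip\noindent\emph{The limit.}
Exhaust $D'$ by finite sets, and extend the corresponding random partitions by singletons. The equivalence relations on $D'$ with small classes form a closed subset of the compact metrizable space $\{0,1\}^{D'\times D'}$. So a subsequence of the laws converges weakly. The event that a given pair is separated is clopen, and hence the bound $\theta$ passes to the limit.
\end{proof}

The last lemma is a form of the interior point lower bound of~\cite{BNSV15}. We include a proof, by the Ramsey method of~\cite{ALMM19}, because we need the exact threshold for every $\eps$.

\begin{lemma}\label{lem:interior}
Fix $n,\eps,\delta,\kappa$. Suppose that for every large $L$ there is an integer-valued $(\eps,\kappa)$-DP algorithm on $[L]^n$ whose output on each input $t$ lies in $[\min t,\max t]$ with probability at least $1-\delta-1/L$. Then $\delta+n\kappa\ge1$.
\end{lemma}

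\begin{proof}
Fix $\alpha>0$, and present $n$-element sets to the algorithm in increasing order. For $S=\{s_0<\dots<s_n\}\subseteq[L]$ and $0\le i\le n$, let $q_i(S)$ be the probability that the output on $S\setminus\{s_i\}$ is at most $s_i$. Color $S$ by the vector $(\lfloor q_i(S)/\alpha\rfloor)_{i=0}^n$. For large $L\ge1/\alpha$, Ramsey's theorem gives a set $H$ of size $n+3$ whose $(n+1)$-subsets all have the same color. So there are numbers $q_0,\dots,q_n$ with $q_i\le q_i(S)<q_i+\alpha$ for all these subsets.

Run the algorithm on $n$ elements of $H$ other than $\min H$ and $\max H$. The output lies in $(\min H,\max H]$ with probability at least $1-\delta-\alpha$ and at most $q_n-q_0+\alpha$. Hence some $i\in[n]$ has $q_i-q_{i-1}\ge(1-\delta-2\alpha)/n$.

Let $a<b<c<d$ be the elements of $H$ of ranks $i,\dots,i+3$, and let $R$ consist of the other $n-1$ elements. The inputs $R\cup\{b\}$ and $R\cup\{d\}$ differ only in entry $i$. On the first, the output lies in $(a,c]$ with probability at least $q_i-q_{i-1}-\alpha$. On the second, both $a$ and $c$ have exactly $i-1$ inputs below them, so that probability is at most $\alpha$. Privacy gives
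\[
\frac{1-\delta-2\alpha}{n}-\alpha\le e^\eps\alpha+\kappa ,
\]
and the lemma follows as $\alpha\to0$.
\end{proof}

\end{document}
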